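\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\mathbb{E}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\Sp}{\mathscr{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
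\numberwithin{equation}{section}

\title{Disorder chaos and its free energy cost\\ in spherical models without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove disorder chaos for spherical mixed $p$-spin models with finitely many species, at every positive temperature and every external field. The covariance need not be even or convex. Suppose that the interactions of degree at least two in two copies of the model have correlations bounded away from $\pm1$. Then the free energy cost of prescribing the overlap is at least quadratic in the distance to a single point, and the overlap concentrates at that point exponentially fast. When all interactions have the same correlation $t$, we also determine the cost of a small overlap window to first order as $t\uparrow1$, in terms of the Parisi measure.
\end{abstract}

\section{Introduction and main results}

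A spin glass is chaotic in disorder if a slight resampling of its interactions reorganizes the Gibbs measure, so that the overlap between samples from the old and the new system becomes deterministic. For Ising spins and even interactions this was proved by Chatterjee \cite{Cha} without external field and by W.-K.~Chen \cite{Chen13} with a field. Certain mixtures with odd interactions are covered in \cite{Chen17}, and Eldan \cite{EldanChaos} treated ground states without a parity assumption. For spherical spins, Chen, Hsieh, Hwang and Sheu \cite{CHHS} showed that every overlap value but one has a positive free energy cost, provided that there is one species and the covariance is even and convex. Chen and Sen \cite{CS} obtained the analogue for ground states of even models. General mixtures without field are discussed in \cite[Appendix B]{EMS} in the replica symmetric phase. Convexity enters \cite{CHHS} through Guerra's bound for two coupled systems. It fails for odd pure models and for the bipartite model, and for general models with several species even the free energy was identified only recently, by H.-B.~Chen and Mourrat \cite{CM}.

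The purpose of this paper is to strengthen the theorem of \cite{CHHS} in three ways. We allow arbitrary mixtures with any finite number of species. We show that the cost grows at least quadratically. Finally, we give an explicit lower bound on the cost and prove that it is exact to first order in the perturbation, at every overlap that has no cost in the unperturbed model. To our knowledge the last result is new even for one species and even interactions. Replica computations of this cost for the Ising SK model can be found in \cite{Asp}.

We now describe the model. Let $\Sp$ be a finite set of species, and let $N=\sum_{s\in\Sp}N_s$ with $N_s/N\to\lambda_s>0$. Write $\sigma\in\mathbb{R}^N$ as $(\sigma_s)_{s\in\Sp}$ with $\sigma_s\in\mathbb{R}^{N_s}$. The overlap and the configuration space are
$$
R(\sigma^1,\sigma^2)=\Bigl(\frac{\sigma_s^1\cdot\sigma_s^2}{N_s}\Bigr)_{s\in\Sp},\qquad S_N=\{\sigma:R(\sigma,\sigma)=\one\},
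$$
and $\pi_N$ is the uniform probability measure on $S_N$. On $\mathbb{R}^\Sp$, products, inequalities, $|\cdot|$, $\vee$ and $\wedge$ are understood coordinatewise, while $\|\cdot\|$ is the Euclidean norm. A \emph{mixture} is a series over nonzero multi-indices $p$,
$$
\xi(q)=\sum_pc_pq^p,\qquad c_p\geq0,\qquad\sum_p|p|^2c_p<\infty,
$$
where $|p|=\sum_sp_s$. Let $X_N$ be the centered Gaussian process on the convex hull of $S_N$ with covariance $N\xi(R(\sigma^1,\sigma^2))$. Given $h\in\mathbb{R}^\Sp$, let $\h\in\mathbb{R}^N$ have all entries of species $s$ equal to $h_s$. Set
$$
H_N(\sigma)=X_N(\sigma)+\h\cdot\sigma,\qquad p_N=\frac1N\e\log\int e^{H_N}d\pi_N .
$$
The Gibbs measure is proportional to $e^{H_N}d\pi_N$. The temperature is absorbed in $\xi$ and $h$.

Put $\bar\xi(q)=\xi(q)+\sum_s\lambda_sh_s^2q_s$. For a probability measure $\nu$ with compact support in $[0,1)^\Sp$, let $\Delta_s^\nu(r)=\int(1-q_s\vee r)\,\nu(dq)$ and define the Crisanti--Sommers functional
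\begin{equation}\label{CSf}
\cC(\nu)=\frac12\int\bigl(\bar\xi(\one)-\bar\xi(q)\bigr)\nu(dq)+\frac12\sum_s\lambda_s\int_0^1\Bigl(\frac1{\Delta_s^\nu(r)}-\frac1{1-r}\Bigr)dr.
\end{equation}
The formula of \cite{CM} can be written as
\begin{equation}\label{CS}
\lim_{N\to\infty}p_N=\cP:=\min_\nu\cC(\nu),
\end{equation}
and exactly one minimizer has totally ordered support; see Lemmas \ref{lem:min} and \ref{lem:CM}. We call it the Parisi measure, denote it by $\mu$, and write $\Delta_s=\Delta_s^\mu$. For $u\in(-1,1)^\Sp$ set
\begin{equation}\label{GV}
G(u)=\sum_s\lambda_s\int_0^{|u_s|}\frac{|u_s|-r}{\Delta_s(r)^2}\,dr,\qquad V=G-\bar\xi .
\end{equation}
The \emph{contact set} $\cK$ is the set of minimizers of $V$. It contains $\supp\mu$. For $u\in[-1,1]^\Sp$ let
$$
J(u)=\frac12\int\bigl(\xi(|u|)-\xi(|u|\wedge q)\bigr)\mu(dq).
$$

To formulate chaos, take two jointly Gaussian copies $X_N^1,X_N^2$ of $X_N$ with
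$$
\e X_N^1(\sigma^1)X_N^2(\sigma^2)=N\zeta(R_{1,2}),\qquad\zeta(q)=\sum_pt_pc_pq^p,\qquad t_p\in[-1,1],
$$
where $R_{1,2}=R(\sigma^1,\sigma^2)$. The case studied in \cite{CHHS} is $\zeta=t\xi$. Let $H_N^1,H_N^2$ be the two Hamiltonians, both with field $h$, and let $\la\cdot\ra$ be the average under the product of their Gibbs measures. The coupled free energy and the cost of an overlap $u\in[-1,1]^\Sp$ are
\begin{align*}
p_{N,u,\alpha}&=\frac1N\e\log\int_{\|R_{1,2}-u\|<\alpha}e^{H_N^1(\sigma^1)+H_N^2(\sigma^2)}\,d\pi_N(\sigma^1)d\pi_N(\sigma^2),\\
I(u)&=\lim_{\alpha\downarrow0}\liminf_{N\to\infty}\,(2p_N-p_{N,u,\alpha})\in[0,\infty].
\end{align*}
In the three theorems below, the mixture $\xi$ and the field $h$ are arbitrary.

\begin{Theorem}\label{thm1}
Suppose that $|t_p|\leq t<1$ whenever $|p|\geq2$. Then there are $u^*\in(-1,1)^\Sp$ and $c>0$ such that
\begin{equation}\label{quad}
I(u)\geq c\|u-u^*\|^2\qquad\text{for all }u\in[-1,1]^\Sp.
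\end{equation}
If $\zeta=t\xi$ with $0\leq t<1$, then moreover $I(u)\geq(1-t)J(u)$ for all $u$.
\end{Theorem}

The point $u^*$ solves an explicit equation, given in Proposition \ref{prop:ustar}. It is zero when $h=0$ and $\zeta$ has no linear term. The constant $c$ depends on the model and on $\zeta$. Chaos for the Gibbs measures follows.

\begin{Theorem}\label{thm2}
Suppose that $|t_p|\leq t<1$ whenever $|p|\geq2$. For every $\eps>0$ there is $K$ such that, for all $N$,
$$
\e\la1_{\{\|R_{1,2}-u^*\|\geq\eps\}}\ra\leq Ke^{-N/K}.
$$
\end{Theorem}

The next result identifies the quenched large deviation rate of the overlap on the scale $(1-t)N$.

\begin{Theorem}\label{thm3}
Let $\zeta=t\xi$. For every $u\in[-1,1]^\Sp$,
$$
\lim_{\alpha\downarrow0}\ \lim_{t\uparrow1}\ \lim_{N\to\infty}\frac{2p_N-p_{N,u,\alpha}}{1-t}=
\begin{cases}J(u),&u\in\cK,\\ \infty,&u\notin\cK,\end{cases}
$$
where the two inner limits are read either both as $\liminf$ or both as $\limsup$.
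\end{Theorem}

For one species, $J(u)=\frac12\int_0^{|u|}\xi'(r)\mu([0,r])\,dr$. For example, if $\mu=m\delta_0+(1-m)\delta_q$, then keeping the overlap near $q$ costs $\frac12(1-t)m\xi(q)$ to first order.

The paper is organized as follows. Section 2 bounds the coupled free energy by an interpolation that does not use convexity. In Section 3 we determine $u^*$ and prove Theorems \ref{thm1} and \ref{thm2}. With several species, $u$ need not be comparable with the points of $\supp\mu$, and we overcome this by using the supermodularity of $\xi$. Section 4 proves Theorem \ref{thm3} by a construction that takes Theorem \ref{thm2} as an input. The only result from spin glass theory that we use without proof is \cite[Theorem 1.1]{CM}.

\section{Interpolation without convexity}

The goal of this section is the following bound. Put $\bar\zeta(q)=\zeta(q)+\sum_s\lambda_sh_s^2q_s$. For a nondecreasing $y:[0,1)\to[0,\infty)$ and $\ell>\sup y$, let
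$$
\cE_\ell(y)=\int_0^c\frac{dr}{\ell-\int_0^1y(x)\vee r\,dx}+\log(\ell-c).
$$
This does not depend on the choice of $c\in[\sup y,\ell)$. If $y$ is the quantile function of the $s$-th marginal of $\nu$, then $\cE_1(y)$ is the last integral in \eqref{CSf}.

\begin{Proposition}\label{prop:bound}
(a) If $\nu$ has totally ordered compact support in $[0,1)^\Sp$, then $\limsup_Np_N\leq\cC(\nu)$.

(b) Let $t_p\in[-1,1]$ be arbitrary and $u\in(-1,1)^\Sp$. Let $f,g:[0,1)\to\mathbb{R}^\Sp$ be such that $f_s\pm g_s$ are nonnegative and nondecreasing, with $\sup(f_s\pm g_s)<1\pm u_s$. Then
\begin{align*}
\lim_{\alpha\downarrow0}\limsup_{N\to\infty}p_{N,u,\alpha}&\leq\int_0^1\bigl(\bar\xi(\one)-\bar\xi(f)+\bar\zeta(u)-\bar\zeta(g)\bigr)dx\\
&\quad+\frac12\sum_s\lambda_s\bigl(\cE_{1+u_s}(f_s+g_s)+\cE_{1-u_s}(f_s-g_s)\bigr).
\end{align*}
\end{Proposition}

Bounds of this type go back to \cite{Tal,PT} for convex models. Without convexity they originate in the work of Mourrat \cite{Mou}, and H.-B.~Chen \cite{HBC} has obtained a matching formula for spherical vector spins. We give a direct proof of the multi-species form that we need. The idea of optimizing over an auxiliary hierarchical field is Mourrat's. Here the covariances of that field are random and are selected level by level, which makes ultrametricity unnecessary. The covariance estimate \eqref{pin} is the usual one from stochastic localization \cite{EldanLoc}. Related martingale estimates for non-convex models appear in \cite{BM,Int}.

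Three standard facts will be used throughout. The letter $C$ denotes constants independent of $N$.
\begin{itemize}
\item[(G1)] If a Gaussian process $Y$ has variance at most $L^2$, then $\log\int e^Yd\nu$ is an $L$-Lipschitz function of the underlying standard Gaussian variables. It is therefore sub-Gaussian with parameter $L$.
\item[(G2)] Changing the covariance of a centered $Y$ uniformly by at most $\eps N$ changes $\e\log\int e^Yd\nu$ by at most $\eps N$.
\item[(G3)] On the convex hull of $S_N$ we have $\e(X_N(\sigma)-X_N(\sigma'))^2\leq C\|\sigma-\sigma'\|^2$. Dudley's bound gives $\e\sup_{\|\sigma-\sigma'\|\leq\eps\sqrt N}|H_N(\sigma)-H_N(\sigma')|\leq C\sqrt\eps N$.
\end{itemize}
By (G2), we may assume in this section that $\xi$ is a polynomial.

We treat (a) and (b) together, with $n=1$ and $n=2$ copies respectively. A \emph{tuple} is a family $A=(A_s)_{s\in\Sp}$ of $n\times n$ matrices. It acts on $\s=(\sigma^i)_{i\leq n}\in\mathbb{R}^{nN}$ by $(A\s)_s^i=\sum_jA_s^{ij}\sigma_s^j$. We write $\Tr$ and $\Det$ for the trace and determinant of this operator, and $\tr A=\sum_s\tr A_s$. Symmetric tuples carry the positive semidefinite order $\preceq$, and a scalar stands for that multiple of the identity. Let $\bR(\s,\boldsymbol\tau)$ be the tuple with entries $\sigma_s^i\cdot\tau_s^j/N_s$, so that $\s\cdot A\s=\Tr(A\bR(\s,\s))$.

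The process $\mathcal X(\s)=\sum_{i\leq n}X_N^i(\sigma^i)$ has covariance $N\Xi(\bR)$. Here $\Xi=\xi$ if $n=1$, and
$$
\Xi(Q)=\xi(Q^{11})+\xi(Q^{22})+\zeta(Q^{12})+\zeta(Q^{21})
$$
if $n=2$. Each block of $\nabla\Xi(Q)$ is a nonnegative combination of entrywise products of blocks of $Q$ and of the matrices $\bigl(\begin{smallmatrix}1&t_p\\t_p&1\end{smallmatrix}\bigr)$. By the Schur product theorem,
\begin{equation}\label{mono}
0\preceq Q\preceq Q'\quad\Longrightarrow\quad0\preceq\nabla\Xi(Q)\preceq\nabla\Xi(Q').
\end{equation}

Let $U_s=1$ if $n=1$ and $U_s=\bigl(\begin{smallmatrix}1&u_s\\u_s&1\end{smallmatrix}\bigr)$ if $n=2$. Fix $k\geq2$ and tuples $0\preceq Q_0\preceq\dots\preceq Q_{k-1}\prec Q_k=U$. Set
$$
m_j=\frac jk,\qquad T_j=U-\frac1k\sum_{l=j}^{k-1}Q_l\quad(0\leq j\leq k),\qquad D_j=U-\frac1k\sum_{l=0}^{k-1}Q_{l\vee j}\succ0\quad(0\leq j<k).
$$
These satisfy
\begin{equation}\label{TD}
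T_j=D_j+m_jQ_j,\qquad T_{j+1}=D_j+m_{j+1}Q_j .
\end{equation}
Let $\Omega=\{\s:\bR(\s,\s)\preceq U\}$, and let $d\s$ be Lebesgue measure multiplied by $(2\pi e)^{-nN/2}$. For $1\leq j<k$ take, all independent, a standard Brownian motion $\omega^j$ in $\mathbb{R}^{nN}$, a standard Gaussian vector $\gamma_j$ in $\mathbb{R}^{nN}$, and a random tuple $A_j$ with density proportional to $e^{-\tr A}$ on the cone $\{A\succeq0\}$. The dimension of this cone does not depend on $N$. Put $\delta=N^{-1/2}$. For $a\in[0,1]$ define
\begin{align}
\Phi_k(z)&=\log\int_\Omega\exp\bigl(\sqrt a\,\mathcal X(\s)+z\cdot\s\bigr)d\s,\notag\\
\Phi_j(z)&=\frac1{m_j}\log\e'\exp m_j\Bigl(\Phi_{j+1}\bigl(z+\omega^j_\delta+A_j^{1/2}\gamma_j\bigr)-\frac12\Tr(A_jT_j)\Bigr),\label{rec}
\end{align}
where $\e'$ denotes expectation with $\mathcal X$ fixed. We also write $\h$ for the vector of $\mathbb{R}^{nN}$ made of $n$ copies of $\h$, and we set $\varphi(a)=N^{-1}\e\Phi_1(\h)$. In the next two lemmas, $o(1)$ refers to $N\to\infty$ with $k$ and $(Q_l)$ fixed, and $C$ does not depend on $k$.

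\begin{Lemma}\label{lem:ends}
The functions $\Phi_j$ are finite, and
\begin{align*}
\varphi(1)&\geq\frac1N\e\log\int_\Omega e^{\mathcal X(\s)+\h\cdot\s}d\s-o(1),\\
\varphi(0)&\leq\frac1{2N}\Bigl(\h\cdot D_0\h+\Tr(D_0^{-1}Q_0)+\sum_{j=1}^{k-1}\frac1{m_j}\log\frac{\Det D_{j-1}}{\Det D_j}+\log\Det D_{k-1}\Bigr)+o(1).
\end{align*}
\end{Lemma}

\begin{proof}
For $1\leq j\leq k$ define, with the infimum over tuples,
$$
L_j(z)=\frac12\inf_{B\succ0}\Bigl\{z\cdot B^{-1}z+\frac1{m_j}\bigl(\Tr(BT_j-1)-\log\Det B\bigr)\Bigr\}.
$$
On $\Omega$ we have $\s\cdot B\s\leq\Tr(BU)$. A Gaussian integral therefore gives $\Phi_k\leq L_k+\sqrt a\sup_\Omega|\mathcal X|$. Next, for fixed $A\succeq0$ and $z'=z+A^{1/2}\gamma$ with $\gamma$ standard Gaussian,
$$
\frac1m\log\e'\exp\Bigl(\frac m2z'\cdot(B+mA)^{-1}z'\Bigr)=\frac12z\cdot B^{-1}z+\frac1{2m}\log\frac{\Det(B+mA)}{\Det B}.
$$
Using $B+m_jA$ in the infimum that defines $L_j(z')$, we get
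\begin{equation}\label{Lstep}
\frac1{m_j}\log\e'e^{m_jL_j(z+A^{1/2}\gamma)}\leq L_j(z)+\frac12\Tr(AT_j).
\end{equation}
By \eqref{TD}, for $i\in\{j,j+1\}$ with $i\geq1$, the expression minimized in $L_i$ equals
\begin{equation}\label{Lform}
z\cdot B^{-1}z+\Tr(BQ_j)+\frac1{m_i}\bigl[\Tr(BD_j-1)-\log\Det(BD_j)\bigr]+\frac1{m_i}\log\Det D_j .
\end{equation}
The square bracket is nonnegative, so $L_{j+1}\leq L_j+\frac12(m_{j+1}^{-1}-m_j^{-1})\log\Det D_j$. Combine this with \eqref{Lstep}, applied conditionally on $A_j$ with $A=A_j+\delta$. By downward induction,
$$
\Phi_j\leq L_j+\frac12\sum_{l=j}^{k-1}\Bigl(\frac1{m_{l+1}}-\frac1{m_l}\Bigr)\log\Det D_l+k\sqrt N+\sqrt a\sup_\Omega|\mathcal X| .
$$
This proves finiteness. The bound on $\varphi(0)$ follows by taking $i=1$, $j=0$ and $B=D_0^{-1}$ in \eqref{Lform}.

Each $\Phi_j$ is convex by H\"older's inequality. Restrict the expectation in \eqref{rec} to the event $\tr A_j\leq1/N$, which has probability at least $N^{-C}$, and apply Jensen's inequality in $\omega^j$ and $\gamma_j$. This gives $\Phi_j\geq\Phi_{j+1}-Ck\log N$, and hence the bound on $\varphi(1)$.
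\end{proof}

\begin{Lemma}\label{lem:der}
Uniformly in $a\in(0,1)$,
$$
\varphi'(a)\leq\frac1{2k}\sum_{l=0}^{k-1}\bigl(\Xi(U)-\Xi(Q_l)\bigr)+\frac Ck+o(1).
$$
\end{Lemma}

\begin{proof}
Fix $a$ and $\mathcal X$. All error terms below are uniform in both. Let $z_1=\h$ and $z_{j+1}=z_j+\omega^j_\delta+A_j^{1/2}\gamma_j$, where the conditional law of $(\omega^j,A_j,\gamma_j)$ given the earlier steps is tilted by the density
$$
\exp m_j\Bigl(\Phi_{j+1}(z_{j+1})-\frac12\Tr(A_jT_j)-\Phi_j(z_j)\Bigr).
$$
Then draw $\s\in\Omega$ with density proportional to $\exp(\sqrt a\mathcal X(\s)+z_k\cdot\s)$. Write $\E$ for expectation over this process. Let $\mathcal F_j$ be generated by the steps of index less than $j$, and let $\E_j=\E[\,\cdot\,|\mathcal F_j]$.

Suppose that $\theta\psi(\s)$, with $\psi$ bounded, is added to the exponent in $\Phi_k$. By induction, all derivatives of positive order of $\Phi_j$ in $(\theta,z)$ are bounded, so we may differentiate \eqref{rec}. At $\theta=0$ and $z=z_j$, downward induction gives
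\begin{equation}\label{second}
\partial_\theta\Phi_j=\E_j\psi,\qquad\partial_\theta^2\Phi_j+m_j(\E_j\psi)^2=\E_j\Bigl[\psi^2-\frac1k\sum_{l=j+1}^k(\E_l\psi)^2\Bigr].
\end{equation}

\emph{Step 1: small conditional covariances.} Fix $1\leq j<k$. For $r\in[0,\delta]$, let $\Psi(r,z)$ be the right side of \eqref{rec} with $\omega^j_{\delta-r}$ in place of $\omega^j_\delta$. Let $\cG_{j,r}$ be generated by $\mathcal F_j$ and by $\omega^j$ up to time $r$. Then \eqref{second} also holds for $\Psi(r,z_j+\omega_r^j)$, with conditioning on $\cG_{j,r}$ in place of $\E_j$. Taking $\psi$ linear and using $(\E_l\psi)^2\leq\E_l\psi^2$, we find
$$
\nabla\Psi=\E[\s|\cG_{j,r}],\qquad\nabla^2\Psi\succeq m_j\Cov(\s|\cG_{j,r}).
$$
Thus $\nabla\Psi$ is a martingale in $r$ of norm at most $\sqrt{2N}$. By It\^o's formula its quadratic variation is $\int_0^\delta\|\nabla^2\Psi\|_{\rm HS}^2dr$, which therefore has mean at most $2N$. So there is a time $r$ for which $\cG_j:=\cG_{j,r}$ satisfies
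\begin{equation}\label{pin}
\mathcal F_j\subset\cG_j\subset\mathcal F_{j+1},\qquad\E\|\Cov(\s|\cG_j)\|_{\rm HS}^2\leq2k^2N^{3/2}.
\end{equation}
Let $\cG_k$ be the $\sigma$-field of the whole process, including $\s$. For $1\leq j\leq k$ put $M_j=\E[\s|\cG_j]$ and $P_j=\bR(M_j,M_j)$. The bound in \eqref{pin} is $o(N^2)$, which has two consequences for $j<k$. First, if $\s'$ is a conditionally independent copy of $\s$ given $\cG_j$, then
\begin{equation}\label{conc}
\E\|\bR(\s,\s')-P_j\|=o(1).
\end{equation}
Second, $\E\|\bR(M_j,M_{j+1}-M_j)\|=o(1)$, because $\Cov(M_{j+1}|\cG_j)\preceq\Cov(\s|\cG_j)$. Expanding $P_{j+1}$ around $M_j$ gives
\begin{equation}\label{almost}
P_j\preceq P_{j+1}+\eps_j,\qquad0\leq\eps_j\leq C,\qquad\E\eps_j=o(1).
\end{equation}

\emph{Step 2: the effect of the random covariances.} Fix $A\succeq0$ and $j<k$. Adding an independent $A^{1/2}\gamma$ to $z$ in \eqref{rec} replaces the Gaussian covariance $A_j$ by $A_j+A$. Translation by $A$ maps the cone into itself, so the form of the density of $A_j$ gives
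$$
\e'e^{m_j\Phi_j(z+A^{1/2}\gamma)}\leq\exp\Bigl(\frac{m_j}2\Tr(AT_j)+\tr A\Bigr)e^{m_j\Phi_j(z)}.
$$
There is equality at $A=0$. Differentiating there in the direction $A$, we obtain
$$
\Tr(A\nabla^2\Phi_j)+m_j\nabla\Phi_j\cdot A\nabla\Phi_j\leq\Tr(AT_j)+2k\tr A.
$$
Apply \eqref{second} to the coordinates of $A^{1/2}\s$ and sum. Since $A\succeq0$ is arbitrary, and since $\bR(\E_l\s,\E_l\s)\preceq\E_lP_l$ by Jensen's inequality,
$$
\E_j\Bigl[P_k-\frac1k\sum_{l=j+1}^kP_l\Bigr]\preceq T_j+\frac{Ck}N .
$$
For $1\leq j\leq k$ define
$$
Y_j=(P_k-Q_k)-\frac1k\sum_{l=j}^{k-1}(P_l-Q_l).
$$
For $N\geq k^2$, the previous display gives $\E_jY_j\preceq C/k$ when $j<k$. Also $Y_k\preceq0$, by the definition of $\Omega$. Since $\|Y_j-Y_{j+1}\|\leq C/k$ and $\cG_j\subset\mathcal F_{j+1}$, it follows that
\begin{equation}\label{tail}
\E[Y_j|\cG_j]\preceq C/k,\qquad1\leq j\leq k.
\end{equation}

\emph{Step 3: summation by parts.} Let $\Gamma_0=0$ and $\Gamma_j=\int_0^1\nabla\Xi(\theta P_j+(1-\theta)Q_j)d\theta$ for $1\leq j\leq k$. These tuples are bounded, and $\Gamma_j$ is $\cG_j$-measurable. We have
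$$
\Xi(P_k)-\Xi(U)-\frac1k\sum_{l=1}^{k-1}\bigl(\Xi(P_l)-\Xi(Q_l)\bigr)=\sum_{j=1}^k\tr\bigl((\Gamma_j-\Gamma_{j-1})Y_j\bigr).
$$
By \eqref{mono} and \eqref{almost}, $\Gamma_1\succeq0$ and $\Gamma_{j+1}-\Gamma_j\succeq-C\eps_j$. By \eqref{tail}, the right side therefore has mean at most $(C/k)\E\tr\Gamma_k+o(1)$. Hence
\begin{equation}\label{abel}
\E\Bigl[\Xi(P_k)-\frac1k\sum_{l=1}^{k-1}\Xi(P_l)\Bigr]\leq\frac1k\sum_{l=0}^{k-1}\bigl(\Xi(U)-\Xi(Q_l)\bigr)+\frac Ck+o(1).
\end{equation}

Finally, write $\mathcal X$ as a finite linear combination of functions $\sqrt N\psi_i$ with independent standard Gaussian coefficients, so that $\sum_i\psi_i(\s)\psi_i(\s')=\Xi(\bR(\s,\s'))$. Gaussian integration by parts and \eqref{second} with $j=1$ give
$$
\varphi'(a)=\frac12\e\,\E\Bigl[\Xi(P_k)-\frac1k\sum_{l=1}^k\sum_i(\E_l\psi_i)^2\Bigr].
$$
For $1\leq l<k$, Jensen's inequality and \eqref{conc} yield
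$$
\E\sum_i(\E_{l+1}\psi_i)^2\geq\E\sum_i\E[\psi_i|\cG_l]^2=\E\,\Xi(P_l)+o(1).
$$
Together with \eqref{abel}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bound}]
Consider (b), and fix a small $\eps>0$. Take a pair in $S_N^2$ with $\|R_{1,2}-u\|<\alpha$, and multiply each block $\sigma_s^i$ by a factor in $[1-\eps-\alpha,1-\eps]$. For small $\alpha$ the result lies in $\Omega$, because $(1-\eps)^2U\prec U$. The product of the corresponding shells has $d\s$-measure $(1-\eps)^{2N}e^{o(N)}$. Polar coordinates, (G3) and Lemma \ref{lem:ends} give
$$
p_{N,u,\alpha}\leq\varphi(1)+C\sqrt\eps+o(1).
$$
Let $Q_l$, for $0\leq l<k$, have diagonal entries $f(l/k)$ and off-diagonal entries $g(l/k)$. Bound $\varphi(1)$ by Lemmas \ref{lem:ends} and \ref{lem:der}. Since $D_0=k^{-1}\sum_{l<k}(U-Q_l)$, the term $\h\cdot D_0\h$ turns $\xi,\zeta$ into $\bar\xi,\bar\zeta$. All the matrices are diagonal in the basis $(1,\pm1)$. As $N\to\infty$, the other terms in the bound on $\varphi(0)$ thus become $\frac12\sum_s\lambda_s\sum_\pm\cE_{1\pm u_s}$, evaluated at the step approximations of $f_s\pm g_s$. Letting $k\to\infty$, $\alpha\downarrow0$ and $\eps\downarrow0$ proves (b). For (a), take $n=1$ and let $Q_l$ be the vector of the $l/k$-quantiles of the marginals of $\nu$.
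\end{proof}

\section{Proofs of the chaos results}

We start with the Parisi measure. The optimality criterion below extends that of Talagrand \cite{Tal}. See also \cite{Conv} for the relations between multi-species formulas and for uniqueness of their optimizers. Let $V^\nu$ be defined as in \eqref{GV}, with $\Delta_s^\nu$ in place of $\Delta_s$.

\begin{Lemma}\label{lem:min}
A measure $\nu$ minimizes $\cC$ if and only if it is carried by the minimizers of $V^\nu$ on $[0,1)^\Sp$. There is exactly one minimizer $\mu$ with totally ordered support. It is supported in $[0,\rho]^\Sp$ for any $\rho<1$ such that $\lambda_s\rho/(1-\rho)>\partial_s\bar\xi(\one)$ for all $s$.
\end{Lemma}

\begin{proof}
The functional $\cC$ is convex, and its derivative at $\nu$ toward $\nu'$ is $\frac12\int V^\nu d(\nu'-\nu)$. This gives the criterion. Let $\nu'$ be the image of $\nu$ under $q\mapsto q\wedge\rho\one$. Since $\Delta_s^{\nu'}(r)\leq1-r$, we have $\partial_sV^{\nu'}(q)>0$ when $q_s\geq\rho$. By convexity, $\cC(\nu)>\cC(\nu')$ unless $\nu=\nu'$. So we may minimize over measures on $[0,\rho]^\Sp$, where $\cC$ is weakly continuous and attains its minimum.

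By strict convexity of $1/x$, all minimizers have the same functions $\Delta_s^\nu$, and hence the same marginals. Exactly one coupling of these marginals has totally ordered support. It maximizes the mass of every upper orthant, and therefore every moment $\int q^pd\nu$. So it is a minimizer.
\end{proof}

\begin{Lemma}\label{lem:CM}
Formula \eqref{CS} holds.
\end{Lemma}

\begin{proof}
The upper bound is Proposition \ref{prop:bound}(a). For the lower bound we may assume, by (G2), that $\xi$ is a polynomial. Call a bounded, nonnegative, nondecreasing, right-continuous function on $[0,1)$ a path, and extend it to $1$ by continuity. In our normalization, Theorem 1.1 of \cite{CM}, together with (2.23)--(2.26) there, states that
\begin{equation}\label{CMf}
\lim_Np_N=\frac12\inf_q\Bigl\{\int_0^1\bigl(\xi(\one)-\xi(q(x))\bigr)dx+\sum_s\lambda_s\sup_\gamma\inf_{b>\kappa(0)}\mathcal D_s(q_s,\gamma,b)\Bigr\}.
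\end{equation}
Here $q_s\leq1$ and $\gamma$ are paths, $\kappa(r)=\int_0^1(\gamma(1)-\gamma(x)\vee r)dx$, and
$$
\mathcal D_s=\frac{h_s^2}{b-\kappa(0)}+\int_0^{\gamma(1)}\frac{dr}{b-\kappa(r)}+b-1-\log b-\gamma(1)+\int_0^1\gamma q_s\,dx.
$$
Replacing $q$ by $(1-\eps)q$ raises the expression in braces by at most $C\eps$. So it suffices to consider $q$ with $q_s(1)<1$ for all $s$.

Fix $s$ and let $\Delta(r)=\int_0^1(1-q_s\vee r)dx$. Choose $a\in[0,1)$ with $a=h_s^2\Delta(a)^2$, and set
$$
\tilde q_s=q_s\vee a,\qquad c=\tilde q_s(1),\qquad\gamma(x)=\int_a^{\tilde q_s(x)}\Delta^{-2}dr,\qquad b=\frac1{1-c}.
$$
Since $-\Delta'$ is the distribution function of $q_s$, we have $b-\kappa(\int_a^y\Delta^{-2})=1/\Delta(y)$ for $y\in[a,c]$. Hence $\partial_b\mathcal D_s=-a-(c-a)+c=0$, and this $b$ is optimal by convexity. Moreover,
$$
\gamma(1)-\int_0^1\gamma q_s\,dx=\int_a^c\frac{\Delta-r\Delta'}{\Delta^2}dr=b-1-\frac a{\Delta(a)}.
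$$
Therefore $\inf_b\mathcal D_s=h_s^2\int_0^1(1-\tilde q_s)dx+\cE_1(\tilde q_s)$. Since $\xi(q)\leq\xi(\tilde q)$, the expression in braces in \eqref{CMf} is at least $2\cC(\text{law of }\tilde q)\geq2\cP$.
\end{proof}

From now on $q(x)$, $0\leq x<1$, is the vector of right-continuous quantile functions of the marginals of $\mu$. Its law is $\mu$, and $q^0=q(0)$ is the least point of $\supp\mu$. The function $V$ is $C^2$ on $(-1,1)^\Sp$, and $V(u)\geq V(|u|)$. Lemma \ref{lem:min} thus gives
\begin{equation}\label{EL}
\supp\mu\subset\cK,\qquad\nabla V=0\quad\text{and}\quad\nabla^2V\succeq0\quad\text{on }\cK .
\end{equation}
Set $W=G-\bar\zeta$ and $\mathcal B=\{u:|u|\leq q^0\}$. The next proposition determines $u^*$.

\begin{Proposition}\label{prop:ustar}
The function $V$ is convex on $\mathcal B$. If $|t_p|\leq t<1$ for $|p|\geq2$, then $\nabla W$ has exactly one zero $u^*$ in $\mathcal B$. Equivalently, $u^*$ is the only solution in $\mathcal B$ of
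$$
u_s=\Delta_s(0)^2\bigl(h_s^2+\lambda_s^{-1}\partial_s\zeta(u)\bigr),\qquad s\in\Sp.
$$
Moreover, $\nabla^2W(u^*)\succ0$.
\end{Proposition}

\begin{proof}
Let $\Lambda=\mathrm{diag}(\lambda_s\Delta_s(0)^{-2})$. Since $\Delta_s$ is constant on $[0,q_s^0]$, we have $\nabla G(u)=\Lambda u$ and $\nabla^2G(u)=\Lambda$ on $\mathcal B$. By \eqref{EL}, $\nabla\bar\xi(q^0)=\Lambda q^0$ and $\nabla^2\xi(q^0)\preceq\Lambda$. For $u\in\mathcal B$ and $z\in\mathbb{R}^\Sp$,
$$
z\cdot\nabla^2\zeta(u)z\leq t\,|z|\cdot\nabla^2\xi(q^0)|z|\leq t\,z\cdot\Lambda z.
$$
So $\nabla^2W\succeq(1-t)\Lambda$ on $\mathcal B$, which gives uniqueness. The same computation with $\zeta=\xi$ and $t=1$ gives the convexity of $V$. Finally, $|\nabla\bar\zeta(u)|\leq\nabla\bar\xi(q^0)=\Lambda q^0$ on $\mathcal B$. Hence $\Lambda^{-1}\nabla\bar\zeta$ maps $\mathcal B$ into itself and has a fixed point by Brouwer's theorem.
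\end{proof}

We next extract three lower bounds on $I$ from Proposition \ref{prop:bound}. Write a point as $w=\eta v$, with $v=|w|$ and $\eta\in\{-1,1\}^\Sp$. For $q\geq0$ let $w\sqcap q=\eta(v\wedge q)$, and for a function $\phi$ let
$$
\cA\phi(w)=\int\bigl(\phi(w)-\phi(w\sqcap q)\bigr)\mu(dq).
$$
Define $\bar J(w)=\frac12(\cA\bar\xi(v)-\cA\bar\zeta(w))$. Comparing monomials, we see that
\begin{equation}\label{Jbar}
\bar J(w)\geq\frac12\sum_pc_p(1-|t_p|)\int\bigl(v^p-(v\wedge q)^p\bigr)\mu(dq)\geq0.
\end{equation}

\begin{Proposition}\label{prop:three}
Let $t_p\in[-1,1]$ be arbitrary. For every $\rho<1$ there is $c>0$ such that, for $u\in[-\rho,\rho]^\Sp$,
$$
I(u)\geq\max\bigl\{\bar J(u),\ c\|\nabla W(u)\|^2,\ c(\cA W(u))^2\bigr\}.
$$
\end{Proposition}

\begin{proof}
Let $w=\eta v$ be close to $u$, let $|\eps|$ be small, and put $\theta=(1+\eps)/2$. Extend the quantile path by $q(x)=\one$ for $x\geq1$, and choose
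$$
g(x)=w\sqcap q(x/\theta),\qquad f(x)=q(x)\vee|g(x)| .
$$
For one species, this rescales the distribution function of $\mu$ below $v$, as is done in \cite{Tal,CHHS}. We have
$$
f-|g|=(q-v)_+,\qquad f+|g|=(q-v)_++2|g|,\qquad q\wedge|g|=q\wedge v.
$$
In particular, Proposition \ref{prop:bound}(b) applies if $\|u-w\|$ is small enough, depending on $\rho$.

The mixed partial derivatives of $\bar\xi$ are nonnegative on $[0,1]^\Sp$, so $\bar\xi$ is supermodular there:
\begin{equation}\label{super}
\bar\xi(y\vee y')+\bar\xi(y\wedge y')\geq\bar\xi(y)+\bar\xi(y').
\end{equation}
Thus $\bar\xi(f)\geq\bar\xi(q)+\bar\xi(|g|)-\bar\xi(q\wedge v)$. Integrating over $x$ gives
\begin{align}
\int_0^1\bigl(\bar\xi(\one)-\bar\xi(f)\bigr)dx&\leq\int\bigl(\bar\xi(\one)-\bar\xi(q)\bigr)d\mu-(1-\theta)\cA\bar\xi(v),\label{en1}\\
\int_0^1\bigl(\bar\zeta(u)-\bar\zeta(g)\bigr)dx&=\bar\zeta(u)-\bar\zeta(w)+\theta\cA\bar\zeta(w).\label{en2}
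\end{align}

For the entropy terms, fix a species, drop its index, and let $d=\eta(u-w)$. The two terms are $\cE_{1+v+d}(f+|g|)$ and $\cE_{1-v-d}(f-|g|)$. For $r\geq v$, their denominators at the levels $r+v$ and $r-v$ are $\Delta(r)+d$ and $\Delta(r)-d$ respectively. For $r\leq v$, the first denominator at the level $2r$ is $\Delta(v)+d+2\theta(\Delta(r)-\Delta(v))$. With a fixed $c_0<1$ close enough to $1$, half the sum of the two terms is therefore
\begin{align*}
&\int_0^v\frac{dr}{\Delta(r)+d+\eps(\Delta(r)-\Delta(v))}+\frac12\sum_\pm\Bigl(\int_v^{c_0}\frac{dr}{\Delta(r)\pm d}+\log(1-c_0\pm d)\Bigr)\\
&\qquad=\cE_1(q)-d\int_0^v\frac{dr}{\Delta(r)^2}-\eps\int_0^v\frac{\Delta(r)-\Delta(v)}{\Delta(r)^2}dr+O(d^2+\eps^2).
\end{align*}
From \eqref{GV},
\begin{equation}\label{AG}
\partial_sG(w)=\eta_s\lambda_s\int_0^{v_s}\frac{dr}{\Delta_s(r)^2},\qquad\cA G(w)=\sum_s\lambda_s\int_0^{v_s}\frac{\Delta_s(r)-\Delta_s(v_s)}{\Delta_s(r)^2}dr.
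\end{equation}
Sum over the species, add \eqref{en1} and \eqref{en2}, and use $p_N\to\cC(\mu)$. The result is
$$
I(u)\geq(1-\eps)\bar J(w)+\eps\cA W(w)+(u-w)\cdot\nabla W(u)-C\bigl(\eps^2+\|u-w\|^2\bigr),
$$
valid for $|\eps|,\|u-w\|\leq1/C$, uniformly in $u\in[-\rho,\rho]^\Sp$. Recall that $\bar J\geq0$. With $c'$ small, the three bounds follow by taking $(w,\eps)$ equal to $(u,0)$, $(u-c'\nabla W(u),0)$ and $(u,c'\cA W(u))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Jensen's inequality and the law of the overlap under $\pi_N\otimes\pi_N$ give
\begin{equation}\label{bdry}
I(u)\geq-C-\frac12\sum_s\lambda_s\log(1-u_s^2).
\end{equation}
In particular, $I=\infty$ on the boundary of the cube. The bound $I\geq(1-t)J$ for $\zeta=t\xi$ now follows from Proposition \ref{prop:three} and \eqref{Jbar}.

We claim that the continuous function $\bar J+\|\nabla W\|^2$ is positive on $(-1,1)^\Sp\setminus\{u^*\}$. Suppose that it vanishes at $u$, and let $v=|u|$. By Proposition \ref{prop:ustar} it suffices to show that $u\in\mathcal B$. Assume instead that $v_s>q_s^0$ for some $s$, so that $\mu(q_s<v_s)>0$. Consider $p$ with $c_p>0$, $|p|\geq2$ and $p_s\geq1$. Then \eqref{Jbar} forces $v^p=0$. Since $v_s>0$, the derivative $\partial_su^p$ vanishes as well. Only linear terms therefore contribute to $\partial_s\bar\zeta(u)$, and
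$$
|\partial_s\bar\zeta(u)|\leq\partial_s\bar\xi(0)\leq\partial_s\bar\xi(q^0)=\partial_sG(q^0)<|\partial_sG(u)|.
$$
This contradicts $\nabla W(u)=0$ and proves the claim.

By \eqref{bdry}, choose $\rho<1$ such that $I\geq1$ outside $[-\rho,\rho]^\Sp$. On this cube, Proposition \ref{prop:three} gives $I\geq c(\bar J+\|\nabla W\|^2)$. Near $u^*$ we have $\|\nabla W(u)\|\geq c\|u-u^*\|$, because $\nabla^2W(u^*)$ is invertible. The claim and compactness now give \eqref{quad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $E\subset[-1,1]^\Sp$ be compact, and let $0<\kappa<\kappa'<\inf_EI$. Cover $E$ by finitely many balls, with centers $u_i$ and radii $\alpha_i$, such that $p_{N,u_i,\alpha_i}\leq2p_N-\kappa'$ for large $N$. Apply (G1) to the partition functions restricted to these balls and to the unrestricted one. This gives
\begin{equation}\label{cover}
\mathbb P\bigl(\la1_{\{R_{1,2}\in E\}}\ra>e^{-\kappa N}\bigr)\leq Ke^{-N/K}.
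\end{equation}
Take $E=\{u:\|u-u^*\|\geq\eps\}$ and use \eqref{quad}.
\end{proof}

\section{Proof of the first-order formula}

We first show that overlaps outside $\cK$ have a cost even without perturbation. Since $G$ is a sum of functions of one variable, \eqref{super} gives
\begin{equation}\label{sub}
V(y\vee y')+V(y\wedge y')\leq V(y)+V(y'),\qquad y,y'\in[0,1)^\Sp.
\end{equation}

\begin{Lemma}\label{lem:zero}
If $\zeta=\xi$ and $I(u)=0$, then $u\in\cK$.
\end{Lemma}

\begin{proof}
Here $W=V$. By \eqref{bdry} and Proposition \ref{prop:three}, we have $u\in(-1,1)^\Sp$, $\nabla V(u)=0$ and $\cA V(u)=0$. For any $w\in(-1,1)^\Sp$ and $q\in\supp\mu$, a comparison of monomials, \eqref{sub} and \eqref{EL} give
\begin{equation}\label{chain}
V(w)-V(w\sqcap q)\geq V(|w|)-V(|w|\wedge q)\geq V(|w|\vee q)-V(q)\geq0.
\end{equation}
For $w=u$, all these differences vanish on $\supp\mu$. Write $u=\eta v$ and $u'=u\sqcap q^0\in\mathcal B$. Then $V(u)=V(u')$ and $v\vee q^0\in\cK$. Since $V$ is convex on $\mathcal B$ and $q^0\in\cK\cap\mathcal B$, it suffices to show that $\nabla V(u')=0$.

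Suppose that $v_s<q_s^0$. The nonnegative function $V(w)-V(w\sqcap q^0)$ vanishes at $u$ and is differentiable there in $w_s$. Hence $\partial_sV(u')=\partial_sV(u)=0$.

Suppose that $v_s\geq q_s^0$. From $\partial_sV(u)=0=\partial_sV(v\vee q^0)$ we get $\eta_s\partial_s\bar\xi(u)=\partial_s\bar\xi(v\vee q^0)$. This equality must hold term by term. So for each monomial $q^p$ of $\bar\xi$ with $p_s\geq1$, writing $p'=p-e_s$ with $e_s$ the unit multi-index, we have $\eta^pv^{p'}=(v\vee q^0)^{p'}$. Either the right side is zero, or $\eta^p=1$ and $v\geq q^0$ in every coordinate that occurs in $p'$. In both cases $\eta^p(v\wedge q^0)^{p'}=(q^0)^{p'}$. Therefore $\eta_s\partial_sV(u')=\partial_sV(q^0)=0$.
\end{proof}

For $u\in\cK$, we bound the coupled free energy from below by integrating over bands around two centers of nearly maximal energy. This follows Subag's approach \cite{Sub}; see also \cite{HS}.

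We need models on the smaller spheres $\{R(y,y)=\ell\}$, for $\ell\in[0,1]^\Sp$. By scaling, all the results above apply to them. In \eqref{CSf} and in $\Delta_s^\nu$, the endpoint $1$ becomes $\ell_s$, and species with $\ell_s=0$ contribute nothing. Define
$$
\xi_v(y)=\xi(v+y)-\xi(v)-\nabla\xi(v)\cdot y.
$$
For $v,\ell\geq0$ with $v+\ell\leq\one$, consider the model on the spheres $\{R(y,y)=\ell\}$ with no field and with mixture
\begin{equation}\label{bandmix}
(a^2+b^2)\xi_v(y)+b^2\nabla\xi(v)\cdot y.
\end{equation}
Let $F_{v,\ell}(a,b)$ be its limiting free energy, and let $q^0_{v,\ell}(a,b)$ be the least point in the support of its Parisi measure. Put $\cK_+=\cK\cap[0,1)^\Sp$ and
\begin{gather*}
T_v(a,b)=F_{v,\one-v}(a,b)+\frac12\sum_s\lambda_s\log(1-v_s),\qquad\Theta(v)=\sum_s\lambda_s\int_0^{v_s}\frac{dr}{\Delta_s(r)},\\
\chi(v)=\sum_s\partial_s\xi(v)\Delta_s(v_s),\qquad\mathsf e=\int\bigl(\xi(\one)-\xi(q)\bigr)d\mu.
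\end{gather*}

\begin{Lemma}\label{lem:calc}
Let $v\in\cK_+$.

(a) The set $\cK_+$ is closed under $\vee$ and $\wedge$, and $2J(v)=\int(\xi(q\vee v)-\xi(q))d\mu$.

(b) We have $\liminf_NN^{-1}\e\max_{R(m,m)=v}H_N(m)\geq\Theta(v)$. If $v\leq v'\in\cK_+$, then
$$
\liminf_{\beta\to\infty}\beta^{-1}F_{v,v'-v}(\beta,1)\geq\Theta(v')-\Theta(v).
$$

(c) If $v\geq q^0$, then as $(a,b)\to(1,0)$ we have $q^0_{v,\one-v}(a,b)\to0$ and
$$
T_v(a,b)=\cP-\Theta(v)+\frac{a^2+b^2-1}2\bigl(\mathsf e-2J(v)-\chi(v)\bigr)+\frac{b^2}2\chi(v)+o(|a-1|+b^2).
$$
\end{Lemma}

\begin{proof}
(a) For $y,y'\in\cK_+$, inequality \eqref{sub} forces $y\vee y'$ and $y\wedge y'$ to be minimizers. It is then an equality, and so is \eqref{super}. Apply this to $v$ and $q\in\supp\mu$.

(b) This is a weak duality argument in the spirit of \cite{JT}. For $0\leq y\leq v$, the inequality $V(y)\geq V(v)$ reads
$$
\bar\xi(v)-\bar\xi(y)\geq\sum_s\lambda_s\int_0^{v_s}\frac{v_s-y_s\vee r}{\Delta_s(r)^2}dr.
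$$
Consider $\beta H_N$ on the spheres $\{R(m,m)=v\}$. For a trial measure $\nu$, put $D_s(r)=\int(v_s-y_s\vee r)d\nu\leq v_s-r$. The Crisanti--Sommers functional of this model at $\nu$ is at least
$$
\frac12\sum_s\lambda_s\int_0^{v_s}\Bigl(\frac{\beta^2D_s}{\Delta_s^2}+\frac1{D_s}-\frac1{v_s-r}\Bigr)dr\geq\frac12\sum_s\lambda_s\int_0^{v_s}\Bigl(\frac{2\beta}{\Delta_s}-\frac1{v_s-r}\Bigr)_+dr.
$$
The right side is $\beta\Theta(v)-o(\beta)$. Since the log-partition function is at most $\beta\max H_N$, the first claim follows.

Because $\nabla V(v)=0$, for $y\geq0$ we have
\begin{equation}\label{shift}
\sum_s\lambda_s\int_0^{y_s}\frac{y_s-r}{\Delta_s(v_s+r)^2}dr-\xi_v(y)=V(v+y)-V(v),
\end{equation}
and this is minimal at $y=v'-v$. The same argument therefore applies to $\beta^2\xi_v$ on the spheres $\{R(y,y)=v'-v\}$, with $\Delta_s(v_s+\cdot)$ in place of $\Delta_s$. As $F_{v,v'-v}(\beta,1)\geq F_{v,v'-v}(\beta,0)$, the second claim follows.

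(c) Let $\mu_v$ be the image of $\mu$ under $q\mapsto q\vee v-v$. View it as a trial measure for the model \eqref{bandmix} with $\ell=\one-v$ and $(a,b)=(1,0)$. Its functions $\Delta$ are $\Delta_s(v_s+\cdot)$, so its function $V$ is \eqref{shift}. By (a) and Lemma \ref{lem:min}, $\mu_v$ is the Parisi measure of that model. Evaluating the functional gives
$$
2\bigl(\cP-T_v(1,0)\bigr)=\int\bigl(\bar\xi(q\vee v)-\bar\xi(q)\bigr)d\mu+\sum_s\partial_s\bar\xi(v)\Delta_s(v_s)+\Theta(v).
$$
By the proof of (a), the integral equals $\cA\bar\xi(v)=\cA G(v)$. Also $\nabla\bar\xi(v)=\nabla G(v)$. By \eqref{AG}, the first two terms thus add up to $\Theta(v)$, and $T_v(1,0)=\cP-\Theta(v)$.

The functional of \eqref{bandmix} is affine in $(a^2+b^2,b^2)$. At $\mu_v$, the two coefficients are $\frac12(\mathsf e-2J(v)-\chi(v))$ and $\frac12\chi(v)$. By the uniqueness and the support bound in Lemma \ref{lem:min}, the Parisi measure at $(a,b)$ converges weakly to $\mu_v$. Testing each of the two functionals at the minimizer of the other gives the expansion. Finally, $v\geq q^0$ implies $0\in\supp\mu_v$, so the least points of the supports tend to $0$.
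\end{proof}

The next lemma says that the bands attain the free energy $F_{v,\ell}$ simultaneously for exponentially many centers. The device of reducing fluctuations by many orthogonal replicas is due to Subag \cite{Sub}. Here the orthogonality is supplied by Theorem \ref{thm2}.

Fix $v,\ell$ as above and $u$ with $|u|\leq v$. Let $\cM(v,u)$ be the set of pairs $\m=(m^+,m^-)$ with $R(m^\pm,m^\pm)=v$ and $R(m^+,m^-)=u$. For each $\m$, choose subspaces $L_s\subset\mathbb{R}^{N_s}$ of codimension two that are orthogonal to $m_s^+$ and $m_s^-$. Equip
$$
\Sigma_\m=\{y:\ y_s\in L_s\text{ for all }s,\ R(y,y)=\ell\}
$$
with the uniform probability measure. Write $X=X_N$, let $Y^+,Y^-$ be copies of $X$ that are independent of $X$, and let $H^\pm(\sigma)=aX(\sigma)+bY^\pm(\sigma)+\h\cdot\sigma$. Define the following function of $X$:
$$
\Psi(\m)=\frac1N\e_Y\log\int_{\Sigma_\m^2}1_{\{\|R(y^+,y^-)\|<\alpha\}}\exp\sum_\pm\bigl(H^\pm(m^\pm+y^\pm)-H^\pm(m^\pm)\bigr)dy^+dy^-.
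$$

\begin{Lemma}\label{lem:band}
Let $a,b,\alpha>0$ and let $h$ be arbitrary. Assume either that
\begin{itemize}
\item[(i)] $Y^+$ and $Y^-$ are independent, or that
\item[(ii)] $Y^-=-Y^+$ and $\|q^0_{v,\ell}(a,b)\|<\alpha$.
\end{itemize}
Then for any deterministic sets $\mathcal N_N\subset\cM(v,u)$ with $\log|\mathcal N_N|=O(N)$,
$$
\liminf_{N\to\infty}\e\min_{\m\in\mathcal N_N}\Psi(\m)\geq2F_{v,\ell}(a,b).
$$
\end{Lemma}

\begin{proof}
Take $n$ independent copies $(Y_i^+,Y_i^-)$ of $(Y^+,Y^-)$, and define $H_i^\pm$ accordingly with the same $X$. Let $\mathcal O\subset\Sigma_\m^{2n}$ consist of the families $(y_i^\pm)_{i\leq n}$ such that $\|R(y_i^+,y_i^-)\|<\alpha$ for each $i$, and such that vectors with different indices $i$ have overlap of norm at most $1/n$. Dropping the second constraint shows that
$$
\Psi(\m)\geq\Psi_n(\m):=\frac1{nN}\e_Y\log\int_{\mathcal O}\exp\sum_{i,\pm}\bigl(H_i^\pm(m^\pm+y_i^\pm)-H_i^\pm(m^\pm)\bigr).
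$$
Two increments $X(m^\pm+y)-X(m^\pm)$, taken at $y,y'\in\Sigma_\m$, have covariance $N(\xi(w+R(y,y'))-\xi(w))$. Here $w=v$ for equal signs and $w=u$ for opposite signs. On $\mathcal O$, the part of the exponent that involves $X$ therefore has variance at most $CnN$. By (G1) and a union bound,
\begin{equation}\label{unif}
\e\max_{\m\in\mathcal N_N}\bigl(\e\Psi_n(\m)-\Psi_n(\m)\bigr)\leq Cn^{-1/2},
\end{equation}
with $C$ independent of $n$.

It remains to bound $\e\Psi_n(\m)$. On $\mathcal O$ we have $\|\sum_iy_i^\pm\|^2\leq2nN$, and $\e\|\nabla X(m^\pm)\|\leq C\sqrt N$. At a cost $Cn^{-1/2}$, we may thus delete the linear terms $(a\nabla X(m^\pm)+\h)\cdot y_i^\pm$ from the exponent. This leaves the Hamiltonians
$$
K_i^\pm(y)=a\bigl(X(m^\pm+y)-X(m^\pm)-\nabla X(m^\pm)\cdot y\bigr)+b\bigl(Y_i^\pm(m^\pm+y)-Y_i^\pm(m^\pm)\bigr).
$$
Up to a rotation, their joint law does not depend on $\m$. Each has the mixture \eqref{bandmix}. The loss of two dimensions per species is negligible by (G2). Two distinct ones have cross-covariance function $a^2\xi_v$ or $a^2\xi_u$. The only exception is the pair $K_i^+,K_i^-$ in case (ii), for which it is
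$$
(a^2-b^2)\xi_u(y)-b^2\nabla\xi(u)\cdot y.
$$
The Taylor coefficients of $\xi$ at $u$ are bounded in modulus by those at $v$. Since $a,b>0$, Theorem \ref{thm2} applies to every pair. By Proposition \ref{prop:ustar}, the overlap concentrates at $0$ in the nonexceptional cases, and at a point of norm less than $\alpha$ in the exceptional case.

The product Gibbs measure of the $K_i^\pm$ thus gives $\mathcal O$ mass at least $1/2$, with probability tending to one. By (G1), restricting to $\mathcal O$ changes the expected log-partition function by $o(N)$. Hence
$$
\e\Psi_n(\m)\geq2F_{v,\ell}(a,b)-Cn^{-1/2}-o(1),
$$
uniformly in $\m$. Combine this with \eqref{unif}, and let $N\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Suppose first that $u\notin\cK$. By Lemma \ref{lem:zero}, for small $\alpha$ the quantity $\liminf_N(2p_N-p_{N,u,\alpha})$ is positive at $t=1$. By (G2), it changes by at most $C(1-t)$ when $t<1$. The limit in the theorem is therefore infinite.

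Now let $u\in\cK$. Theorem \ref{thm1} and \eqref{cover} give
$$
\liminf_N(2p_N-p_{N,u,\alpha})\geq(1-t)\min_{\|w-u\|\leq\alpha}J(w).
$$
Since $J$ is continuous, it remains to prove that for each $\alpha>0$, as $t\uparrow1$,
\begin{equation}\label{goal}
\liminf_Np_{N,u,\alpha}\geq2\cP-(1-t)J(u)-o(1-t).
\end{equation}

Write $u=\eta v_0$ with $v_0=|u|$. Since $V(u)\geq V(v_0)$, we have $v_0\in\cK_+$ and $\bar\xi(u)=\bar\xi(v_0)$. Let $v=v_0\vee q^0$. By Lemma \ref{lem:calc}(a), $v\in\cK_+$ and $J(v)=J(u)$. Define the convex function
$$
g_N(a)=\frac1{2N}\e\max_{\m\in\cM(v,u)}\sum_\pm\bigl(aX(m^\pm)+\h\cdot m^\pm\bigr).
$$
Each of the sets $\cM(v,u)$ and $\cM(v_0,u)$ contains an $\eps\sqrt N$-net of cardinality $e^{O(N)}$. By (G3), passing to such a net changes the normalized expected maximum by at most $C\sqrt\eps$.

\emph{Step 1: the centers.} We show that
\begin{equation}\label{centers}
\liminf_Ng_N(1)\geq\Theta(v).
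\end{equation}
The equality $\bar\xi(u)=\bar\xi(v_0)$ holds term by term. If $R(m,m)=v_0$, it follows that $X(m)-X(\eta m)$ has variance zero and that $\h\cdot m=\h\cdot\eta m$. Here $\eta m=(\eta_sm_s)_s$, and $(m,\eta m)\in\cM(v_0,u)$. By Lemma \ref{lem:calc}(b), the best pair $\m$ in a net of $\cM(v_0,u)$ satisfies
$$
\frac1{2N}\e\sum_\pm H_N(m^\pm)\geq\Theta(v_0)-C\sqrt\eps-o(1).
$$
Apply Lemma \ref{lem:band}(i) to this net, with $\ell=v-v_0$, $(a,b)=(\beta,1)$, field $\beta h$ and window $\eps$. Bound the integral in $\Psi$ by the maximum of its integrand, and use $\e\sup|Y^\pm|\leq CN$. We obtain $y^\pm\in\Sigma_\m$ with $\|R(y^+,y^-)\|\leq\eps$ and
$$
\frac1{2N}\e\sum_\pm\bigl(H_N(m^\pm+y^\pm)-H_N(m^\pm)\bigr)\geq\frac{F_{v_0,v-v_0}(\beta,1)-C}\beta-o(1).
$$
Orthogonalizing $y^+$ and $y^-$ shows that $(m^++y^+,m^-+y^-)$ is within $C\eps\sqrt N$ of $\cM(v,u)$. Let $N\to\infty$, $\beta\to\infty$ and $\eps\downarrow0$. Then (G3) and Lemma \ref{lem:calc}(b) give \eqref{centers}.

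\emph{Step 2: adding the bands.} Take $\ell=\one-v$ and $Y^-=-Y^+$. Suppose that $a,b>0$ and $\|q^0_{v,\ell}(a,b)\|<\alpha/2$. We claim that
\begin{equation}\label{key}
\frac1{2N}\e\log\int_{\|R_{1,2}-u\|<\alpha}e^{H^+(\sigma^1)+H^-(\sigma^2)}d\pi_N^{\otimes2}\geq g_N(a)+T_v(a,b)-o(1).
\end{equation}
Let $\m$ maximize the sum in $g_N(a)$ over a net of $\cM(v,u)$. It depends only on $X$, so $\e Y^\pm(m^\pm)=0$. Restrict the integral to pairs whose projections onto the planes $L_s^\perp$ lie within $\eps\sqrt{N_s}$ of $m_s^+$ and $m_s^-$ respectively. This event has $\pi_N^{\otimes2}$-measure at least
$$
\exp\Bigl(N\sum_s\lambda_s\log(1-v_s)-o(N)\Bigr).
$$
The remaining components, rescaled to points $y^\pm\in\Sigma_\m$, are uniform and independent of the projections. Moreover, $\sigma^1$ and $\sigma^2$ are within $C\eps\sqrt N$ of $m^++y^+$ and $m^-+y^-$, whose overlap is $u+R(y^+,y^-)$. For small $\eps$, the condition $\|R(y^+,y^-)\|<\alpha/2$ thus implies $\|R_{1,2}-u\|<\alpha$. Now (G3) and Lemma \ref{lem:band}(ii) give \eqref{key} up to an error $C\sqrt\eps$, and $\eps$ is arbitrary.

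\emph{Step 3: the slope of $g_N$.} Use \eqref{key} with $a>1$ and a window so large that there is no constraint. The left side is then the free energy of the mixture $(a^2+b^2)\xi$ with field $h$. With $\mu$ as a trial measure, its limit is at most $\cP+\frac12(a^2+b^2-1)\mathsf e$. Let $b\downarrow0$ and apply Lemma \ref{lem:calc}(c). As $a\downarrow1$,
$$
\limsup_Ng_N(a)\leq\Theta(v)+(a-1)\bigl(2J(u)+\chi(v)\bigr)+o(a-1).
$$
Together with \eqref{centers} and the convexity of $g_N$, this gives
\begin{equation}\label{slope}
\liminf_Ng_N(a)\geq\Theta(v)-(1-a)\bigl(2J(u)+\chi(v)\bigr),\qquad0<a<1.
\end{equation}

Finally, take $a^2=(1+t)/2$ and $b^2=(1-t)/2$. Then $(H^+,H^-)$ has the law of $(H_N^1,H_N^2)$. By Lemma \ref{lem:calc}(c), inequality \eqref{key} applies when $t$ is close to $1$. Since $a^2+b^2=1$ and $1-a=b^2/2+O(b^4)$, we obtain from \eqref{slope} and Lemma \ref{lem:calc}(c) that
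\begin{align*}
\frac12\liminf_Np_{N,u,\alpha}&\geq\Theta(v)-\frac{b^2}2\bigl(2J(u)+\chi(v)\bigr)+\cP-\Theta(v)+\frac{b^2}2\chi(v)-o(b^2)\\
&=\cP-\frac{1-t}2J(u)-o(1-t).
\end{align*}
This is \eqref{goal}.
\end{proof}

\end{document}
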